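\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\TV}{\mathcal{TV}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\re}{\operatorname{Re}}

\title{Optimal Dynamic Regret in LQR Control with a Bounded Actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

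\begin{abstract}
\citet{BW22} showed that nonstochastic LQR control admits dynamic regret $\tilde O(n^{1/3}C^{2/3}\vee 1)$ against sequences of disturbance action policies with total variation $C$. They motivated their proper learner by the torque limit of a drone. We determine when this rate survives a hard limit $U\le 1$ on the input. Let $\tau=U^{-1/k}$. For every stabilizable single-input plant with at least three states, $k$ integrators and otherwise stable modes, the minimax dynamic regret for $C\le n/\tau$ is
\[
\tilde\Theta\Big(\tau+n^{1/3}C^{2/3}+n\,(C\tau/n)^{\min\{1,\;2k/(3k-2)\}}\Big).
\]
Here the comparator must obey the limit, while the learner may exceed it by any fixed factor greater than one. For $k\le2$ the limit costs $\tau$ per unit of variation. From $k=3$ on, new exponents appear: four integrators give $n^{1/5}C^{4/5}U^{-1/5}$. The lower bound loses no logarithmic factor. The matching upper bound is non-constructive and covers every stabilizable plant with spectral radius at most one.
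\end{abstract}

\section{Introduction}
We study the linear quadratic regulator (LQR) when the environment is non-stationary and the actuator has a hard limit. Over rounds $t\in[n]$, the state $x_t\in\mathbb R^{d_x}$ and the input $u_t\in\mathbb R^{d_u}$ obey
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,
\]
where $(A,B)$ is known and stabilizable. An adversary picks the disturbances subject to $\|w_t\|\le1$, and the learner knows $w_{1:t-1}$ when it picks $u_t$. Each round costs $\ell(x,u)=x^TR_xx+u^TR_uu$, for known $R_x,R_u\succ0$. Let $K$ be the optimal infinite horizon feedback gain. Our benchmark is the one used by \citet{BW22}.

\begin{definition}[Disturbance action policies; \citealp{Ag19,FS20}]
Fix $m\ge1$, $R>0$ and $\gamma\in(0,1]$. A disturbance action policy (DAP) is a tuple $M=(M^{[i]})_{i=1}^m$ of matrices with $\|M^{[i]}\|_{\mathrm{op}}\le R\gamma^{i-1}$. A sequence $M_{1:n}$ of DAPs generates the trajectory $z_t^*=(x_t^*,u_t^*)$ in which
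\[
u_t^*=-Kx_t^*-\sum_{i=1}^mM_t^{[i]}w_{t-i}.
\]
Its total variation is $\TV(M_{1:n})=\sum_{t=2}^n\sum_{i=1}^m\|M_t^{[i]}-M_{t-1}^{[i]}\|_1$, with the entrywise norm.
\end{definition}

The dynamic regret against a sequence $M_{1:n}$, which may be selected in hindsight, is
\[
\Reg(M_{1:n})=\sum_{t=1}^n\ell(x_t,u_t)-\sum_{t=1}^n\ell(x_t^*,u_t^*).
\]
\citet{BW22} bound it by $\tilde O(n^{1/3}[\TV(M_{1:n})]^{2/3}\vee1)$ and give a matching lower bound.

\textbf{Actuator limits in LQR control.} Much of the work in \citet{BW22} goes into making the learner proper, which means that each input is one that some DAP would apply at the learner's current state. Their motivating example is a drone whose rotors tolerate a limited torque. Properness keeps the input bounded, but the bound is dictated by the gain $K$ and the size of the whole policy class. It can be far above what the hardware delivers, and far above what the best comparator uses. We ask how much of their guarantee can be kept when the torque limit itself is imposed.

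\begin{definition}
Let $U\in(0,1]$ and $\delta\ge0$. A pair $(w_{1:n},M_{1:n})$ is \emph{admissible} if $\|u_t^*\|\le U$ for all $t\in[n]$. A learner has \emph{headroom} $\delta$ if it always plays $\|u_t\|\le(1+\delta)U$. The minimax dynamic regret is
\[
\cR_n(C,U,\delta)=\inf_{\text{learners with headroom }\delta}\ \ \sup_{\text{admissible pairs with }\TV(M_{1:n})\le C}\E[\Reg(M_{1:n})].
\]
Learners may be randomized and need not be proper.
\end{definition}

Small values of $U$ describe weak actuators, and also fast sampling. If the system $y^{(k)}=u$ with $|u|\le1$ is discretized with $\tau$ steps per unit of time, the $k$-th difference of $y$ is limited to $U=\tau^{-k}$. A unit displacement then takes about $\tau=U^{-1/k}$ rounds. For a quadrotor near hover, $k=2$ describes altitude driven by thrust, and $k=4$ describes horizontal position driven by torque.

Our results are as follows.
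\begin{itemize}
\item For every single-input plant with $k$ integrators, otherwise stable modes and $d_x\ge3$, and for every fixed headroom, we prove (Theorem~\ref{thm:lb}) that
\[
\cR_n(C,U,\delta)=\Omega\big(\tau+n^{1/3}C^{2/3}\big)+
\begin{cases}
\Omega(C\tau), & k\le2,\\[2pt]
\Omega\big(n^{\frac{k-2}{3k-2}}(C\tau)^{\frac{2k}{3k-2}}\big), & k\ge3,
\end{cases}
\]
whenever $C\le n/\tau$ and $n$ exceeds a constant multiple of $\tau$.
\item We match this bound up to logarithmic factors for every fixed $\delta>0$, with a deterministic learner that does not know $C$ (Corollary~\ref{cor:ub}). The upper bound allows several inputs and arbitrary eigenvalues on the unit circle.
\item It follows that, for $C\ge1$ and up to logarithms, the rate of \citet{BW22} is attainable under the limit exactly when $U\gtrsim(C/n)^{\min\{k,2\}/3}$ (Remark~\ref{rmk:threshold}).
\item Neither assumption of the upper bound can be dropped (Proposition~\ref{prop:need}). Without headroom, $k\ge2$ integrators force regret $\Omega(U^2n^{2k-1})$. An unstable mode can force exponential regret.
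\end{itemize}

\textbf{Notes on novelty and impact.} Since a unit displacement takes $\tau$ rounds, one might expect the limit to add $\tau(1+C)$ to the regret. This is correct only for $k\le2$. For example, take $k=4$, $U=n^{-2}$ and $C=1$. The unconstrained rate is $n^{1/3}$ and the guess gives $n^{1/2}$, but the minimax rate is $n^{3/5}$.

The cause is that a long chain of integrators barely responds over short times. In $s$ rounds the input moves the output by only $Us^k$. A target that is redrawn every $s$ rounds is therefore almost useless to the learner, even though the learner sees it. A comparator that knows the long-run average of the target can still profit from it with very small inputs. The actuator thus acts like a feedback delay whose length depends on the required precision, and balancing delay against precision gives the exponent $2k/(3k-2)$.

For the upper bound, the reduction to regression used by \citet{BW22} does not apply, because the set of allowed DAP parameters now depends on the learner's own past. We instead correct each tracking error at the shortest time scale that the actuator can afford. The resulting learner is obtained through a minimax theorem. It shows that the lower bound is tight, and we make no claim that it is efficient.

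Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:bayes} solves a Bayesian tracking problem. Section~\ref{sec:lqr} derives the adversarial upper bound and states the lower bounds, and Section~\ref{sec:concl} lists open problems. Appendix~\ref{app:tools} recalls the standard facts that we use, and Appendix~\ref{app:proofs} contains all proofs.

\section{Preliminaries}\label{sec:prelim}
Unmarked norms are Euclidean or operator norms. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the word ``constant'' refer to factors that depend only on $(A,B,R_x,R_u,m,R,\gamma)$. They never depend on $n$, $C$ or $U$, and a subscript $\delta$ marks dependence on $\delta$. We put $\Lambda=\log(3n/U)$, and tildes hide powers of $\Lambda$. We set $w_t=0$ and $z_t^*=0$ for $t\le0$.

The only property of $K$ that we need is that $\Acl=A-BK$ has spectral radius below one. It follows that $\|z_t^*\|\le z_{\max}$ for a constant $z_{\max}$. For fixed disturbances, the trajectory is an affine function of $M_{1:n}$. Changing every entry of every $M_t$ by at most $\alpha$ changes each $z_t^*$ by $O(\alpha)$.

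A Jordan block of $A$ is \emph{critical} if its eigenvalue has modulus one. Following classical terminology, the plant has \emph{type $k$} if $d_u=1$ and $\det(zI-A)=(z-1)^kq(z)$, where all roots of $q$ lie in the open unit disc. For $k\ge1$ define
\[
\tau_k=U^{-1/k},\qquad \beta_k=\min\Big\{1,\frac{2k}{3k-2}\Big\},\qquad
\Psi_k(C)=\tau_k+n^{1/3}C^{2/3}+n\Big(\frac{C\tau_k}{n}\Big)^{\beta_k}.
\]
Let $\Psi_A(C)$ be the maximum of $\Psi_k(C)$ over the sizes $k$ of the critical blocks of $A$. If there is no such block, let $\Psi_A(C)=1+n^{1/3}C^{2/3}$.

In a suitable complex basis, $A$ is block diagonal and each critical block has the form $J=\lambda(I+\mathsf S)$ with $|\lambda|=1$. Here $\mathsf S$ is the shift $(y[0],\dots,y[k-1])\mapsto(y[1],\dots,y[k-1],0)$. For an integer time scale $s\ge1$ we use the norm
\[
|y|_s=\max_{0\le j<k}s^j\,|y[j]|.
\]
Since $|\mathsf Sy|_s\le|y|_s/s$, for integers $r\ge0$ and $L\ge1$ we have
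\begin{equation}\label{eq:norm}
|J^ry|_s\le e^{r/s}|y|_s,\qquad |y|_s\le|y|_{Ls}\le L^{k-1}|y|_s.
\end{equation}
We need two elementary facts about such a block. The second is a discrete inequality of Landau--Kolmogorov type.

\begin{lemma}\label{lem:chain}
Consider the recursion $y_{r+1}=Jy_r+\nu_r$ in $\mathbb C^k$.
\begin{enumerate}
\item[(a)] For $s\ge2k$ there are linear maps $y\mapsto y_r^s(y)$ and $y\mapsto\nu_r^s(y)$, $r\ge0$, that solve the recursion with $y_0^s(y)=y$, vanish for $r\ge s$, and satisfy $\|y_r^s(y)\|\lesssim|y|_s$ and $\|\nu_r^s(y)\|\lesssim s^{-k}|y|_s$.
\item[(b)] For $s\ge1$, any solution with $\|\nu_r\|\le\eta$ for $0\le r\le s-2$ satisfies $|y_{s-1}|_s\lesssim\frac1s\sum_{r=0}^{s-1}\|y_r\|+\eta s^k$.
\end{enumerate}
\end{lemma}

\section{Related work}\label{sec:lit}
\textbf{Online control.} \citet{Ag19} introduced regret minimization with adversarial disturbances through DAPs. Polylogarithmic static regret was obtained by \citet{FS20} for LQR and by \citet{Si20} for strongly convex costs. \citet{Zh23} proved a dynamic regret bound of $\tilde O(\sqrt{n(1+C)})$ for convex costs, which \citet{BW22} improved for LQR. None of these works imposes a prescribed input limit.

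The closest work to our upper bound is \citet{Xu26}. That paper tracks an average of the comparators' trajectories and uses the curvature of the cost to pay for corrections, building on \citet{vdH22}. We use both ideas. Its inputs are unconstrained, and it prices each correction by a fixed norm. Under saturation the price of a correction grows faster than its size, which is why we need many time scales.

\textbf{Online control with constraints.} \citet{Li21} and \citet{Ji25} obtain $\tilde O(\sqrt n)$ static regret against safe linear policies under state and input constraints. \citet{Go24} and \citet{AN26} treat constrained population and storage models, with upper and lower bounds on static regret. \citet{Ba15} study ramp constraints in online optimization. We know of no earlier characterization of dynamic regret in terms of an input limit and the order of the plant.

\textbf{Dynamic regret for curved losses.} Recent work has simplified the proof of the $n^{1/3}C^{2/3}$ rate and sharpened its dependence on the dimension \citep{ZZS25,Wa26,Li26}. In these results the learner may move freely between rounds. From \citet{Wa26} we take the idea of replacing the comparator by an unbiased random sequence with few switches.

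\textbf{Lower bounds and minimax duality.} Our hard instance starts from that of \citet{BW22}, which uses random signs, a comparator fitted to them on bins, and an extra disturbance coordinate that serves as a feature. Repeating a sign over a block is a standard device for delays and memory \citep{WO02,Ku23}. In those settings the block length is given by the model, whereas here it has to be balanced against the actuator. Our passage from Bayesian to adversarial bounds follows \citet{Ab09} and \citet{LS19}, and charging posterior movement to entropy follows \citet{RV16}.

\textbf{Stabilization with bounded inputs.} It is classical that bounded inputs can globally stabilize a stabilizable linear plant exactly when it has no exponentially unstable mode \citep{Te92,SSY94}. \citet{Ra09} treat marginally stable plants with stochastic noise. These results concern stability and do not give regret rates.

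\section{Tracking a random comparator with a bounded input}\label{sec:bayes}
Throughout this section, $A$ has spectral radius at most one and $\delta\in(0,1]$.

\subsection{Bayesian framework}
Consider the following protocol.
\begin{itemize}
\item An admissible pair $(w_{1:n},M_{1:n})$ is drawn from a finitely supported prior that the learner knows.
\item At round $t$ the learner has seen $w_{1:t-1}$ and plays $u_t$ with $\|u_t\|\le(1+\delta)U$.
\end{itemize}
Let $\E_t$ denote expectation given $w_{1:t-1}$, and put
\[
\bar z_t=(\bar x_t,\bar u_t)=\E_tz_t^*,\qquad V=\sum_{t=1}^n\E\|z_t^*-\bar z_t\|^2.
\]
By convexity $\|\bar u_t\|\le U$. The posterior mean is not a trajectory of the plant, because each observation revises it:
\begin{equation}\label{eq:xi}
\bar x_t=A\bar x_{t-1}+B\bar u_{t-1}+w_{t-1}+\xi_t,\qquad
\xi_t=(\E_t-\E_{t-1})(Ax_{t-1}^*+Bu_{t-1}^*).
\end{equation}
The learner has to absorb the martingale differences $\xi_t$ using only its spare input $\delta U$.

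\subsection{The Algorithm}
Fix a critical block $J$ of size $k$, and let $\Pi$ extract its coordinates, so that $\Pi A=J\Pi$. Let $\bar s$ be the least power of two with $\bar s\ge1$ and $U\bar s^k\ge2z_{\max}$. Then $\bar s\lesssim\tau_k$. The \emph{scales} of the block are $s=1,2,4,\dots,\bar s$, and there are $O(\Lambda)$ of them. A \emph{dyadic interval} of scale $s$ is a set of rounds $I=(a,b]\subseteq(0,n]$ with $b-a=s$ and $s\mid a$. For such an interval define
\[
D_I=\sum_{t\in I}J^{b-t}\Pi\xi_t,\qquad
Q_I=\frac1s\sum_{r=a-s+1}^{a}\|(\E_b-\E_a)z_r^*\|.
\]
The vector $D_I$ is the error that builds up during $I$ if nothing is corrected. The number $Q_I$ measures how much the observations in $I$ revise the preceding $s$ rounds. Both are known at round $b$.

Call $I$ \emph{light} if $Q_I\le Us^k$, and \emph{heavy} otherwise. Every interval of scale $\bar s$ is light. The part of $D_I$ to be handled at scales up to $s$ is
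\[
H_I=D_I\ind\{I\text{ light}\}-\E_a\big[D_I\ind\{I\text{ light}\}\big].
\]
The \emph{job} of $I$ is what remains after accounting for its left and right halves $I'$ and $I''$:
\begin{equation}\label{eq:job}
G_I=H_I\quad\text{if }s=1,\qquad G_I=H_I-J^{s/2}H_{I'}-H_{I''}\quad\text{if }s>1.
\end{equation}
The algorithm in Fig.~\ref{fig:alg} steers each job to zero over $Ls$ rounds in a simulated, fully actuated copy of the plant. The gain $K$ then makes the real plant follow the simulation.

\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{13cm}
MultiScale: Inputs - the prior, $U$, $\delta$, an integer $L\ge2d_x$. Set $e_0=\nu_0=0$. At round $t$:
\begin{enumerate}
\item Compute $\bar z_t$, $\xi_t$ and the simulated error $e_t=Ae_{t-1}+\nu_{t-1}+\xi_t\in\mathbb C^{d_x}$.
\item For each critical block, form the jobs $G_I$ of the dyadic intervals that end at $t$.
\item Let $\nu_t$ be zero on the non-critical blocks. On each critical block, use the maps of Lemma~\ref{lem:chain}(a) to set
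\[
\Pi\nu_t=\sum_{I=(a,b]:\ b\le t}\nu_{t-b}^{L|I|}(G_I).
\]
\item Let $\hat x_t$ be the state that the inputs $\hat u_{1:t-1}$ would produce, and put
\[
\hat u_t=\bar u_t-K(\hat x_t-\bar x_t+\re e_t).
\]
\item Play the projection of $\hat u_t$ onto the ball of radius $(1+\delta)U$.
\end{enumerate}
\end{minipage}}
\caption{MultiScale: tracking the posterior mean with a bounded input.}
\label{fig:alg}
\end{figure}

\subsection{Main Results}
\begin{theorem}\label{thm:bayes}
There is a choice $L\asymp\Lambda^3/\delta^2$ such that, for every finitely supported prior on admissible pairs, MultiScale satisfies
\[
\E[\Reg(M_{1:n})]\lesssim\Lambda^{12d_x+5}\,\delta^{-8d_x}\;\E\big[\Psi_A(\TV(M_{1:n}))\big].
\]
\end{theorem}

\begin{proof}[\textbf{Proof sketch}]
Admissibility and Lemma~\ref{lem:chain}(b) give $|D_I|_s\lesssim Q_I+Us^k$. Each job therefore needs an input of size $O(U/L)$. At each scale at most $L$ jobs are active, and they are martingale differences, so their sum fits in the headroom with high probability.

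Apart from the finest scale, tracking cost arises only from heavy intervals. The curvature of $\ell$ gives the posterior mean an advantage of order $V$ over the comparator. After a small part of this advantage is spent, an entropy argument bounds the cost of scale $s$ by
\[
\tilde O\Big(s+\min\big\{s^{2/3}n^{1/3}C^{2/3},\ Cs^{1-k/2}U^{-1/2}\big\}\Big),\qquad C=\TV(M_{1:n}).
\]
For $k\le2$ the second entry of the minimum is $O(C\tau_k)$ at every scale. For $k\ge3$ it decreases in $s$, and the worst scale is the one where the two entries meet.
\end{proof}

\section{Instantiation for the LQR problem}\label{sec:lqr}
The loss is convex in the learner's strategy, so minimax duality removes the prior.

\begin{corollary}\label{cor:ub}
Let $A$ have spectral radius at most one, and let $U,\delta\in(0,1]$. There is a deterministic learner with headroom $\delta$ such that, for all admissible pairs simultaneously,
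\[
\Reg(M_{1:n})\lesssim\Lambda^{12d_x+5}\,\delta^{-8d_x}\;\Psi_A(\TV(M_{1:n})).
\]
\end{corollary}

Since the learner is deterministic, the bound also holds when the disturbances are chosen adaptively. Our main theorem shows that every term of $\Psi_k$ is necessary.

\begin{theorem}\label{thm:lb}
Consider any stabilizable plant of type $k\ge1$ with $d_x\ge3$, and any $R_x,R_u\succ0$. Suppose that the DAP radius $R$ is at least a threshold $R_0$ determined by the plant and the costs. For every $\delta\ge0$ there are $c_\delta,n_\delta>0$ such that
\[
\cR_n(C,U,\delta)\ \ge\ c_\delta\Big(\tau_k+n^{1/3}C^{2/3}+n\,(C\tau_k/n)^{\beta_k}\Big)
\]
for all $U\in(0,1]$, $n\ge n_\delta\tau_k$ and $0\le C\le n/\tau_k$. Consequently $\cR_n(C,U,\delta)=\tilde\Theta(\Psi_k(C))$ in this range, for every fixed $\delta>0$.
\end{theorem}

For $C\ge n/\tau_k$ the regret is $\Omega(n)$, by monotonicity in $C$.

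Here is the idea of the proof. An oblivious adversary shifts the state by a random sign that is redrawn every $s$ rounds. Over an epoch of $N$ such blocks, the signs have an average of order $N^{-1/2}$. The comparator moves smoothly by that amount in the opposite direction and gains about $1/N$ per round. The learner can react to a sign only within its block, and gains $O(Us^k)$ per round. So the adversary can take $s\approx\tau_kN^{-1/k}$. Each epoch then yields regret of order $s$ and uses variation $N^{-1/2}$, for a total regret of order
\[
\min\big\{C\tau_kN^{1/2-1/k},\ n/N\big\}.
\]
The first entry increases with $N$ exactly when $k\ge3$. The proof must also realize the comparator as a DAP sequence with inputs below $U$, although the feedback term $-Kx_t^*$ jumps by a constant amount whenever the sign changes. We do this by encoding the sign and a smooth ramp in the disturbance, so that a single row vector both cancels the jumps and reads the ramp.

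\begin{remark}\label{rmk:threshold}
For $1\le C\le n/\tau_k$ the third term of $\Psi_k$ dominates the first. Its ratio to $n^{1/3}C^{2/3}$ is $(C/n)^{1/3}/U$ for $k=1$ and $\big((C/n)^{2/3}/U\big)^{2/(3k-2)}$ for $k\ge2$. This gives the threshold $U\asymp(C/n)^{\min\{k,2\}/3}$. The proof of Theorem~\ref{thm:lb} uses the learner's limit only on the disturbance sequences that it constructs. So when $U$ is polynomially below the threshold, any controller that attains the bound of \citet{BW22}, proper or not, must exceed the limit on a sequence where the comparator respects it.
\end{remark}

Finally, we show why Corollary~\ref{cor:ub} assumes positive headroom and excludes unstable modes.

\begin{proposition}\label{prop:need}
Let $A=\lambda I+\mathsf S\in\mathbb R^{k\times k}$, let $B$ be the last standard basis vector, and let $U\le1/2$. Suppose that $R$ and $C$ are at least sufficiently large constants.
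\begin{enumerate}
\item[(a)] Let $\lambda=1$, $k\ge2$ and $T=\min\{n,\lfloor1/(2\delta)\rfloor\}$, with $T=n$ if $\delta=0$. If $T$ is at least a sufficiently large constant, then $\cR_n(C,U,\delta)\gtrsim U^2T^{2k-1}$.
\item[(b)] If $k=1$ and $\lambda>1+\delta$, then $\cR_n(C,U,\delta)\gtrsim_\delta U^2\lambda^{2n}$ for all large $n$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:concl}
We determined, up to logarithms, the minimax dynamic regret of LQR under a hard input limit for plants of type $k$ with at least three states. The rate $n^{1/3}C^{2/3}$ persists above an explicit threshold on the limit. Below it, the rate depends on the number of integrators and changes form at $k=3$.

Three questions remain open. The first is to attain the upper bound efficiently and with fewer logarithms. The second is the exact dependence on the headroom, for which we have polynomial upper and lower bounds with different exponents. The third is to decide for which multi-input or oscillatory plants Corollary~\ref{cor:ub} is tight.

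\newpage
\appendix

\section{Brief overview of standard results}\label{app:tools}
\textbf{Hautus test.} If $(A,B)$ is stabilizable, then $[\,I-A,\ B\,]$ has rank $d_x$.

\textbf{Khintchine's inequality.} For independent uniform signs $\sigma_j$ and reals $b_j$, we have $\E|\sum_j\sigma_jb_j|\ge(\sum_jb_j^2/3)^{1/2}$.

\textbf{Azuma's inequality.} A sum of at most $L$ real martingale differences, each bounded by $\eta$, exceeds $x\eta\sqrt L$ in absolute value with probability at most $2e^{-x^2/2}$.

\textbf{Information inequalities.} Distributions $p,p'$ on a finite set satisfy $\sum_i(\sqrt{p(i)}-\sqrt{p'(i)})^2\le\KL(p\|p')$. If $p_0,p_1,\dots$ are the conditional laws of a finitely valued variable $Z$ along a filtration, the chain rule gives $\sum_j\E\,\KL(p_{j+1}\|p_j)\le\Ent(Z)$. The entropy $\Ent(Z)$ is at most the expected length of any binary prefix code for $Z$.

\textbf{Minimax theorem.} Let $F$ be continuous on a product of two compact convex subsets of Euclidean spaces, convex in its first argument and concave in its second. Then $\min\max F=\max\min F$.

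\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:chain}}
Let $\Delta$ be the forward difference. To $y\in\mathbb C^k$ associate the polynomial $p(r)=\sum_{j<k}\binom rjy[j]$. Then $(J^ry)[j]=\lambda^r\Delta^jp(r)$.

(a) Fix a smooth function $\vartheta$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$, and let $g(r)=\vartheta(r/s)p(r)$. On $[0,s]$ we have $|p^{(j)}|\lesssim s^{-j}|y|_s$. By the product rule, $|g^{(j)}|\lesssim s^{-j}|y|_s$ on $[0,\infty)$ for $j\le k$, and the same bound follows for $\Delta^jg$. Put
\[
y_r^s(y)[j]=\lambda^r\Delta^jg(r),\qquad \nu_r^s(y)=\big(0,\dots,0,\lambda^{r+1}\Delta^kg(r)\big).
\]
These are linear in $y$, solve the recursion, vanish for $r\ge s$ and obey the stated bounds. Since $k-1\le s/2$, we have $g=p$ on $\{0,\dots,k-1\}$, so $y_0^s(y)=y$.

(b) By \eqref{eq:norm}, $|y_r-J^ry_0|_s\le e\,\eta s^k$ for $r<s$. It therefore suffices to treat $\eta=0$. If $s<2k$, the claim follows from \eqref{eq:norm}. Otherwise let $p$ be the polynomial of $y_0$, and let $\bar p$ be the average of $|p(r)|=|y_r[0]|$ over $0\le r<s$. At least $s/2$ of these integers satisfy $|p(r)|\le2\bar p$. Taking every $\lfloor s/(2k)\rfloor$-th of them gives $k$ nodes with gaps at least $s/(4k)$. Lagrange interpolation at these nodes gives $|p^{(j)}|\lesssim s^{-j}\bar p$ on $[0,2s]$. Hence $|y_{s-1}[j]|=|\Delta^jp(s-1)|\lesssim s^{-j}\bar p$. \qed

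\subsection{Proof of Theorem~\ref{thm:bayes}}
The first lemma uses admissibility to control all coordinates of $D_I$ at their natural scales.

\begin{lemma}\label{lem:D}
For a critical block of size $k$ and a dyadic interval $I$ of scale $s$, we have $|D_I|_s\lesssim Q_I+Us^k$.
\end{lemma}
\begin{proof}
Let $I=(a,b]$. We can expand $\bar x_b=\E_bx_b^*$ from round $a$ in two ways, by \eqref{eq:xi} and by the dynamics of $x^*$. Comparing the two gives
\[
D_I=J^s\Pi(\E_b-\E_a)x_a^*+\sum_{t=a}^{b-1}J^{b-1-t}\Pi B(\E_b-\E_t)u_t^*.
\]
Since $\|u_t^*\|\le U$, \eqref{eq:norm} bounds the sum by $O(Us^k)$ in the norm $|\cdot|_s$.

For the first term put $y_r=\Pi(\E_b-\E_a)x_r^*$. For $r<a$ the disturbance $w_r$ is known at round $a$, so
\[
y_{r+1}=Jy_r+\Pi B(\E_b-\E_a)u_r^*.
\]
The input in this recursion is $O(U)$. Lemma~\ref{lem:chain}(b), applied to the rounds $a-s+1,\dots,a$, gives $|y_a|_s\lesssim Q_I+Us^k$. Finally $|J^sy_a|_s\le e|y_a|_s$.
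\end{proof}

For $\kappa\ge0$ define
\[
\Phi(s,\kappa)=\sum_{I\text{ of scale }s}s\,\E\big[Q_I\ind\{Q_I>\kappa\}\big].
\]
The next lemma bounds the simulated error and input in terms of $\Phi$.

\begin{lemma}\label{lem:sim}
MultiScale has the following properties.
\begin{enumerate}
\item[(a)] $\|e_t\|+\|\nu_t\|\lesssim\Lambda L^{d_x}$ for all $t\in[n]$.
\item[(b)] $\E\sum_t(\|e_t\|+\|\nu_t\|)\lesssim L^{d_x}\big(\Phi(1,0)+\sum\Phi(s,Us^k)\big)$. The last sum runs over the critical blocks, with $k$ the size of the block, and over their scales $s$.
\item[(c)] With probability at least $1-n^{-2d_x-1}$, we have $\max_t\|\nu_t\|\lesssim U\Lambda^{3/2}L^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:xi}, $\|\xi_t\|\lesssim Q_{(t-1,t]}\lesssim1$, so $\E\sum_t\|\xi_t\|\lesssim\Phi(1,0)$. The non-critical blocks are stable and are driven by $\xi$ alone, so they satisfy all three claims. Now fix a critical block.

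\emph{Size of the jobs.} By Lemma~\ref{lem:D}, $|H_I|_s\lesssim Us^k$. By \eqref{eq:norm} and \eqref{eq:job}, $|G_I|_s\lesssim Us^k\lesssim1$. The job $G_I$ is known at round $b$, and $\E_aG_I=0$. Lemma~\ref{lem:chain}(a) and \eqref{eq:norm} give
\begin{equation}\label{eq:jobsize}
\|y_r^{Ls}(G_I)\|\lesssim L^{k-1}|G_I|_s,\qquad
\|\nu_r^{Ls}(G_I)\|\lesssim\frac{|G_I|_s}{Ls^k}\lesssim\frac UL,
\end{equation}
and both vanish for $r\ge Ls$. In particular, at most $L$ jobs of each scale are active in any round.

\emph{The excess.} Let $X_I=D_I-H_I$. Since $\E_aD_I=0$,
\[
X_I=D_I\ind\{I\text{ heavy}\}-\E_a\big[D_I\ind\{I\text{ heavy}\}\big].
\]
Thus $X_I=0$ at scale $\bar s$, and Lemma~\ref{lem:D} gives
\begin{equation}\label{eq:excess}
|X_I|_s\lesssim1,\qquad \E|X_I|_s\lesssim\E\big[Q_I\ind\{Q_I>Us^k\}\big].
\end{equation}
For $s>1$ we have $D_I=J^{s/2}D_{I'}+D_{I''}$. Therefore
\begin{equation}\label{eq:jobexcess}
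G_I=\Pi\xi_b-X_I\quad\text{if }s=1,\qquad G_I=J^{s/2}X_{I'}+X_{I''}-X_I\quad\text{if }s>1.
\end{equation}

\emph{A formula for the error.} Let $\mathcal P_t$ be the partition of $(0,t]$ into maximal dyadic intervals. Write $b(I)$ for the right endpoint of $I$. Telescoping \eqref{eq:job} gives $H_I=\sum_{\tilde I\subseteq I}J^{b(I)-b(\tilde I)}G_{\tilde I}$, where $\tilde I$ runs over dyadic intervals. Hence
\[
\sum_{r\le t}J^{t-r}\Pi\xi_r=\sum_{I\in\mathcal P_t}J^{t-b(I)}D_I
=\sum_{I:\,b(I)\le t}J^{t-b(I)}G_I+\sum_{I\in\mathcal P_t}J^{t-b(I)}X_I.
\]
Adding the response to the inputs $\nu$ replaces the free motion of each job by its steered motion:
\begin{equation}\label{eq:rep}
\Pi e_t=\sum_{I:\,b(I)\le t}y_{t-b(I)}^{L|I|}(G_I)+\sum_{I\in\mathcal P_t}J^{t-b(I)}X_I.
\end{equation}
For each $s<\bar s$, the partition $\mathcal P_t$ has at most one interval of scale $s$, and that interval satisfies $t-b(I)<s$. So each $X_I$ contributes $O(|X_I|_s)$ to \eqref{eq:rep} in at most $s$ rounds.

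Claim (a) now follows from \eqref{eq:jobsize}, \eqref{eq:excess} and \eqref{eq:rep}, since there are $O(\Lambda)$ scales. Summing over $t$ and using \eqref{eq:jobexcess} gives
\[
\sum_t\big(\|\Pi e_t\|+\|\Pi\nu_t\|\big)\lesssim\sum_I|I|\big(L^k|G_I|_{|I|}+|X_I|_{|I|}\big)
\lesssim L^k\Big(\sum_t\|\xi_t\|+\sum_I|I|\,|X_I|_{|I|}\Big).
\]
With \eqref{eq:excess} this proves (b).

For (c), fix a round $t$ and a scale $s$. The contribution of this scale to $\Pi\nu_t$ is a sum of at most $L$ terms, each a fixed linear function of one job. In the order of their intervals, these terms are martingale differences of size $O(U/L)$. Apply Azuma's inequality to their real and imaginary parts, with $x$ a large constant multiple of $\sqrt\Lambda$. Take a union bound over the $O(n\Lambda)$ choices of round, block and scale. With probability at least $1-n^{-2d_x-1}$, every such contribution is $O(U\sqrt{\Lambda/L})$. Summing over scales proves (c).
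\end{proof}

It remains to bound $\Phi$. In the rest of this subsection, $C$ denotes the random variable $\TV(M_{1:n})$. Note that $C\lesssim n$.

\begin{lemma}\label{lem:info}
There is a constant $\epsilon_0\in(0,1]$ such that, for $0<\epsilon\le\epsilon_0$ and each pair $(s,\kappa)$ that occurs in Lemma~\ref{lem:sim}(b),
\[
\Phi(s,\kappa)\lesssim\epsilon V+\frac\Lambda\epsilon\,\E\Big[s+\min\big\{s^{2/3}n^{1/3}C^{2/3},\ sC/\sqrt\kappa\big\}\Big].
\]
When $\kappa=0$, the second entry of the minimum is omitted.
\end{lemma}
\begin{proof}
\emph{Unbiased rounding.} Let $\alpha$ be an integer power of two, to be chosen as a function of $C$, with $|\log\alpha|\lesssim\Lambda$. Draw one variable $\zeta$ uniformly from $[0,1)$, independently of everything else, and round entrywise:
\[
\tilde M_t=\alpha\lfloor M_t/\alpha+\zeta\rfloor.
\]
Given $(w,M)$, this sequence has mean $M_{1:n}$, its entries are within $\alpha$ of those of $M_{1:n}$, and its expected number of changes is at most $C/\alpha$.

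The variable $Z=(\alpha,\tilde M_{1:n})$ takes finitely many values. Encode it by listing $\alpha$, $\tilde M_1$, the number of changes, and the time and new value of each change. Each item takes $O(\Lambda)$ bits, so
\begin{equation}\label{eq:ent}
\Ent(Z)\lesssim\Lambda\,\E[1+C/\alpha].
\end{equation}
Let $\tilde z_r$ be the trajectory generated by $\tilde M_{1:n}$. It need not be admissible. Trajectories are affine and Lipschitz in the parameters, so for a constant $c_*\ge1$,
\begin{equation}\label{eq:unbiased}
\E[\tilde z_r\mid w,M]=z_r^*,\qquad
\E\big[\|\tilde z_r-\bar z_r\|^2\mid w,M\big]\le\|z_r^*-\bar z_r\|^2+c_*\alpha^2.
\end{equation}

\emph{One interval.} Let $p_t$ be the law of $Z$ given $w_{1:t-1}$. Fix $I=(a,b]$ and $r\le a$. Given $w_{1:a-1}$, the vector $\tilde z_r-\bar z_r$ is a function $F_r(Z)$ of $Z$ alone. By \eqref{eq:unbiased},
\[
(\E_b-\E_a)z_r^*=\sum_i\big(p_b(i)-p_a(i)\big)F_r(i).
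\]
For nonnegative numbers $p,p',x$ we have $|p-p'|x\le\frac1{2\epsilon}(\sqrt p-\sqrt{p'})^2+\epsilon(p+p')x^2$. Therefore
\[
\|(\E_b-\E_a)z_r^*\|\le\frac{\KL(p_b\|p_a)}{2\epsilon}+\epsilon(\E_a+\E_b)\|\tilde z_r-\bar z_r\|^2.
\]
Average over $r\in(a-s,a]$, and use \eqref{eq:unbiased} together with $\alpha^2\le\kappa+\alpha^2\ind\{\alpha^2>\kappa\}$. This gives
\[
Q_I\le\frac{\KL(p_b\|p_a)}{2\epsilon}+\epsilon(\E_a+\E_b)Y_I+2\epsilon c_*\kappa,
\quad\text{where}\quad
Y_I=\frac1s\sum_{r=a-s+1}^a\|z_r^*-\bar z_r\|^2+c_*\alpha^2\ind\{\alpha^2>\kappa\}.
\]
Take $\epsilon_0=1/(4c_*)$. On the event $Q_I>\kappa$ the term $2\epsilon c_*\kappa$ is at most $Q_I/2$, so
\[
Q_I\ind\{Q_I>\kappa\}\le\KL(p_b\|p_a)/\epsilon+2\epsilon(\E_a+\E_b)Y_I.
\]

\emph{Summation.} There are at most $n/s$ intervals of scale $s$, and their windows $(a-s,a]$ are disjoint. The chain rule and \eqref{eq:ent} give
\[
\Phi(s,\kappa)\le\frac s\epsilon\Ent(Z)+4\epsilon V+n\,\E\big[\alpha^2\ind\{\alpha^2>\kappa\}\big]
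\lesssim\epsilon V+\frac\Lambda\epsilon\,\E\Big[s+\frac{sC}\alpha+n\alpha^2\ind\{\alpha^2>\kappa\}\Big].
\]
If $\alpha$ is $\max\{(sC/n)^{1/3},1/n\}$ rounded down to a power of two, the bracket is $O(s+s^{2/3}n^{1/3}C^{2/3})$. If $\kappa>0$ and $\alpha$ is $\sqrt\kappa$ rounded down to a power of two, the bracket is $O(s+sC/\sqrt\kappa)$. For each value of $C$ we use the better choice. Both satisfy $|\log\alpha|\lesssim\Lambda$, because $s\lesssim1/U$, $C\lesssim n$, and $U\le\kappa\lesssim1$ when $\kappa>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
\emph{The worst scale.} Fix a critical block of size $k$ and one of its scales $s$. Write $x=s/\tau_k\lesssim1$ and $\eta=C\tau_k/n$. For $\kappa=Us^k$, the minimum in Lemma~\ref{lem:info} equals
\[
n\min\{(x\eta)^{2/3},\ \eta x^{1-k/2}\}.
\]
For $k\le2$ this is $O(n\eta)$. For $k\ge3$, bound the minimum by the geometric mean with weights $\frac{3(k-2)}{3k-2}$ and $\frac4{3k-2}$. The powers of $x$ cancel, leaving $n\eta^{2k/(3k-2)}$. Lemmas~\ref{lem:sim}(b) and~\ref{lem:info} therefore give
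\begin{equation}\label{eq:total}
\E\sum_t(\|e_t\|+\|\nu_t\|)\lesssim\Lambda L^{d_x}\Big(\epsilon V+\frac\Lambda\epsilon\,\E\Psi_A(C)\Big).
\end{equation}

\emph{The unprojected trajectory.} Let $h_t=\hat x_t-\bar x_t+\re e_t$. By \eqref{eq:xi} and Fig.~\ref{fig:alg}, we have $h_1=0$ and $h_{t+1}=\Acl h_t+\re\nu_t$. Hence
\[
\max_t\|h_t\|\lesssim\max_t\|\nu_t\|,\qquad \sum_t\|h_t\|\lesssim\sum_t\|\nu_t\|.
\]
The point $\hat z_t=(\hat x_t,\hat u_t)$ satisfies $\hat z_t-\bar z_t=(h_t-\re e_t,\,-Kh_t)$. Let $\mu>0$ be the least eigenvalue of $R_x$ and $R_u$. Since $\ell$ is quadratic and $\|\bar z_t\|\le z_{\max}$,
\[
\E\ell(z_t^*)\ge\E\ell(\bar z_t)+\mu\,\E\|z_t^*-\bar z_t\|^2,\qquad
\ell(\hat z_t)-\ell(\bar z_t)\lesssim\|\hat z_t-\bar z_t\|\big(1+\|\hat z_t-\bar z_t\|\big).
\]
With Lemma~\ref{lem:sim}(a) and \eqref{eq:total}, we obtain for a constant $c$
\[
\E\sum_t\big(\ell(\hat z_t)-\ell(z_t^*)\big)\le-\mu V+c\Lambda^2L^{2d_x}\Big(\epsilon V+\frac\Lambda\epsilon\,\E\Psi_A(C)\Big).
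\]
For $\epsilon=\min\{\epsilon_0,\ \mu/(c\Lambda^2L^{2d_x})\}$, the right side is $O(\Lambda^5L^{4d_x}\,\E\Psi_A(C))$.

\emph{The projection.} Take $L=\lceil c'\Lambda^3/\delta^2\rceil$ for a large constant $c'$. On the event of Lemma~\ref{lem:sim}(c) we have $\|Kh_t\|\le\delta U$ for all $t$. The projection is then never active, and the learner's trajectory is $\hat z$. Off this event the learner's total loss is still $O(n^{2d_x+1})$, because its inputs are bounded and $\|A^j\|\lesssim(1+j)^{d_x-1}$. Since $\ell(\hat z_t)\ge0$, the projection adds $O(1)$ to the expected regret. Substituting the value of $L$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ub}}
A deterministic learner $\pi$ with headroom $\delta$ assigns to each history $w_{1:t-1}$ a point of the closed ball of radius $(1+\delta)U$. The set of all such assignments is compact in the product topology. For an admissible pair $\omega=(w,M)$, let
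\[
F_\omega(\pi)=\Reg(M_{1:n})-c\,\Lambda^{12d_x+5}\delta^{-8d_x}\Psi_A(\TV(M_{1:n})),
\]
where $c$ is the constant of Theorem~\ref{thm:bayes}. This is a continuous convex function of $n$ coordinates of $\pi$, since the states are affine in the inputs.

Let $\Omega$ be a finite set of admissible pairs. It involves only finitely many coordinates of $\pi$, so the minimax theorem and Theorem~\ref{thm:bayes} give
\[
\min_\pi\max_{\omega\in\Omega}F_\omega(\pi)=\max_{\text{priors on }\Omega}\ \min_\pi\E F_\omega(\pi)\le0.
\]
The closed sets $\{\pi:F_\omega(\pi)\le0\}$ thus have the finite intersection property. By compactness, they have a common point. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}
We first choose the directions in which the adversary acts.

\begin{lemma}\label{lem:dirs}
For a plant as in Theorem~\ref{thm:lb}, let $g_0=(I-\Acl)^{-1}B$. There are $g_1,g_2,f\in\mathbb R^{d_x}$ and a row vector $M(\theta)$, affine in $\theta\in\mathbb R$, such that
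\begin{gather}
(1+\|A\|)(\|g_1\|+\|g_2\|)\le1,\qquad g_1^TR_xg_0>0,\qquad g_2^TR_x=f^T(A-I),\qquad f^TB=0,\label{eq:dirs}\\
M(\theta)g_1=-Kg_1,\qquad M(\theta)Ag_1=0,\qquad M(\theta)(I-A)g_2=\theta-Kg_2.\label{eq:M}
\end{gather}
\end{lemma}
\begin{proof}
The matrix $I-A$ is singular and $B$ is a single column. By the Hautus test, the range $\mathcal H$ of $I-A$ is a hyperplane that does not contain $B$. The definition of $g_0$ gives $(I-A)g_0=B(1-Kg_0)$, so both sides vanish. Thus $g_0$ spans $\ker(I-A)$.

The matrix $A$ has eigenvalue one and differs from $I$, so its real eigenspaces are proper subspaces. Choose $g_1$ outside these eigenspaces, outside $\mathcal H$, and with $g_1^TR_xg_0>0$. Then $g_1$ and $Ag_1$ span a plane. This plane does not contain $\mathcal H$, because $\dim\mathcal H\ge2$ and $g_1\notin\mathcal H$. So there is $g_2$ for which $g_1$, $Ag_1$ and $(I-A)g_2$ are linearly independent.

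Adding a multiple of $g_0$ to $g_2$ preserves this independence and lets us arrange $g_2^TR_xg_0=0$. Scale $g_1$ and $g_2$ down to meet the norm condition. By independence, \eqref{eq:M} has a solution that is affine in $\theta$.

Since $R_xg_2$ is orthogonal to $\ker(A-I)$, there is $f$ with $f^T(A-I)=g_2^TR_x$. A normal vector of $\mathcal H$ is not orthogonal to $B$. Adding a suitable multiple of it to $f$ gives $f^TB=0$.
\end{proof}

We set $R_0=\max_{|\theta|\le1}\|M(\theta)\|$ and identify $M(\theta)$ with the DAP $(M(\theta),0,\dots,0)$.

\begin{lemma}\label{lem:hard}
There are positive constants $c_0,c_1,c_2,N_0$ with the following property. Let $s,P\ge1$ and $N\ge N_0$ be integers with $PNs<n$. Then there is a finitely supported distribution of pairs $(w,M)$ such that:
\begin{enumerate}
\item[(a)] always, $\TV(M_{1:n})\le(P-1)N^{-1/2}$ and $\max_t|u_t^*|\le c_1N^{-1/2}(Ns)^{-k}$;
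\item[(b)] if a learner's inputs are bounded by $\bar U$ and $\bar UN(s-1)^k\le c_0$, then $\E[\Reg(M_{1:n})]\ge c_2Ps$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1: the disturbances.} Let $W=Ns$ and assume $N\ge12$. Divide the rounds $2,\dots,PW+1$ into $P$ epochs of length $W$, and divide each epoch into $N$ blocks of length $s$. Let $\sigma_t$ be constant on each block, with independent uniform signs across blocks.

Fix a smooth $1$-periodic function $\varphi:\mathbb R\to[0,1]$ that vanishes within distance $1/4$ of the integers and equals $1$ on $[1/3,2/3]$. In the epochs let $\phi_t=\varphi((t-1)/W)$. Outside the epochs let $\sigma_t=\phi_t=0$. Define
\[
y_t=\sigma_tg_1+\phi_tg_2,\qquad w_t=y_{t+1}-Ay_t.
\]
Then $\|w_t\|\le1$ by \eqref{eq:dirs}, and $y_t=0$ for $t\le1$. We write $\nabla$ for the backward difference. Note that $\sum_t(\nabla\phi_t)^2\lesssim P/W$.

\textbf{Step 2: a cost identity.} For any inputs, $\chi_t=x_t-y_t$ satisfies $\chi_1=0$ and $\chi_{t+1}=A\chi_t+Bu_t$. By \eqref{eq:dirs},
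\[
g_2^TR_x\chi_t=f^T(\chi_{t+1}-\chi_t).
\]
Expand the cost and sum by parts, using $\phi_0=\phi_n=0$. The total cost equals $\sum_ty_t^TR_xy_t+\Gamma$, where
\begin{equation}\label{eq:Gamma}
\Gamma=2\sum_{t=1}^n\sigma_tg_1^TR_x\chi_t-2\sum_{t=1}^n(\nabla\phi_t)f^T\chi_t+\sum_{t=1}^n\ell(\chi_t,u_t).
\end{equation}
The regret is therefore $\Gamma^{\mathrm{alg}}-\Gamma^*$, the difference between the values of $\Gamma$ for the learner and the comparator.

\textbf{Step 3: the learner gains little.} We have $\chi_t=\sum_{j<t}A^{t-1-j}Bu_j$. The input $u_j$ depends only on $y_{1:j}$ and on the learner's own randomness. So $\E[\sigma_tu_j]=0$ whenever $j$ precedes the block that contains $t$. The remaining indices have $t-1-j\le s-2$. Since $\|A^i\|\lesssim(1+i)^{k-1}$,
\[
\big|\E[\sigma_tg_1^TR_x\chi_t]\big|\lesssim\bar U\sum_{i=0}^{s-2}(1+i)^{k-1}\le\bar U(s-1)^k.
\]
Since $R_x\succ0$, completing the square shows that the last two sums in \eqref{eq:Gamma} together are at least $-O(\sum_t(\nabla\phi_t)^2)$. Hence, for a constant $c_3$,
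\begin{equation}\label{eq:learner}
\E\,\Gamma^{\mathrm{alg}}\ge-c_3Ps\big(\bar UN(s-1)^k+1/N\big).
\end{equation}

\textbf{Step 4: the comparator uses small inputs.} Let $\omega=\omega_0N^{-1/2}$, for a constant $\omega_0\in(0,1]$ chosen below. Until that choice, no implied constant depends on $\omega_0$. On an epoch $\mathcal E$ put
\[
\theta_t=\omega\,\mathrm{sign}\Big(\sum_{t'\in\mathcal E}\sigma_{t'}\phi_{t'}\Big).
\]
Extend $\theta_t$ as a constant before the first epoch and after the last, and let $M_t=M(\theta_t)$. This sequence changes at most $P-1$ times, each time by $O(\omega)$. So $\TV(M_{1:n})\le(P-1)N^{-1/2}$ once $\omega_0$ is small.

The comparator plays $u_t^*=-K\chi_t^*-r_t$, where $r_t=Ky_t+M(\theta_t)w_{t-1}$. Now
\[
w_{t-1}=\sigma_tg_1-\sigma_{t-1}Ag_1+\phi_t(I-A)g_2+(\nabla\phi_t)Ag_2.
\]
By \eqref{eq:M}, the terms of $r_t$ that contain $\sigma_t$ or $\sigma_{t-1}$ cancel. Write $M(\theta)Ag_2=b_0+b_1\theta$ and $\psi_t=\theta_t\phi_t$. We have $\phi_{t-1}=0$ whenever $\theta_t\ne\theta_{t-1}$, so $\theta_t\nabla\phi_t=\nabla\psi_t$. This gives
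\begin{equation}\label{eq:r}
r_t=\psi_t+b_1\nabla\psi_t+b_0\nabla\phi_t.
\end{equation}
Because $\varphi$ vanishes near the integers, both $\phi_t$ and $\psi_t$ are samples of smooth functions of $(t-1)/W$ on the whole line. Thus $|\nabla^j\phi_t|\lesssim W^{-j}$ and $|\nabla^j\psi_t|\lesssim\omega W^{-j}$ for $j\le k+1$. In particular $|\nabla^kr_t|\lesssim N^{-1/2}W^{-k}$.

Since $\chi_{t+1}^*=\Acl\chi_t^*-Br_t$, the transfer function from $r$ to $-u^*$ is
\[
1-K(zI-\Acl)^{-1}B=\frac{\det(zI-A)}{\det(zI-\Acl)}=(1-z^{-1})^k\,\frac{z^kq(z)}{\det(zI-\Acl)}.
\]
The first equality is the matrix determinant lemma. The last fraction is proper and has all its poles in the open unit disc, so its impulse response is summable. All signals vanish for $t\le1$. Hence $\max_t|u_t^*|\lesssim\max_t|\nabla^kr_t|$, which proves (a).

\textbf{Step 5: the comparator gains order $Ps$.} We have $\chi_t^*=-\sum_{j\ge1}\Acl^{j-1}Br_{t-j}$ and $\sum_{j\ge1}\Acl^{j-1}B=g_0$. By \eqref{eq:r} we may write
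\[
\chi_t^*=-\psi_tg_0+\chi_t^0+\varepsilon_t,
\]
where $\chi^0$ is the response to the deterministic signal $b_0\nabla\phi$, and
\[
\sum_t\|\varepsilon_t\|\lesssim\sum_{j\ge1}j\|\Acl^{j-1}\|\sum_t|\nabla\psi_t|\lesssim P\omega.
\]
Since $\chi^0$ is deterministic, $\E[\sigma_t\chi_t^0]=0$. At least $N/3-2\ge N/6$ blocks of each epoch have $\phi_t=1$ throughout. By Khintchine's inequality,
\[
\E\sum_t\sigma_t\psi_t=\omega\sum_{\mathcal E}\E\Big|\sum_{t\in\mathcal E}\sigma_t\phi_t\Big|\gtrsim P\omega s\sqrt N=Ps\,\omega_0.
\]
By the stability of $\Acl$, the last two sums in \eqref{eq:Gamma} are at most a constant times
\[
\sum_tr_t^2+\sum_t(\nabla\phi_t)^2\lesssim P(W\omega^2+1/W)\le Ps(\omega_0^2+1/N).
\]
Since $g_1^TR_xg_0>0$, there are positive constants $c_4,c_5$ with
\begin{equation}\label{eq:comp}
\E\,\Gamma^*\le-Ps\big(c_4\omega_0-c_5\omega_0^2-c_5N^{-1/2}\big).
\end{equation}
Fix $\omega_0\le c_4/(2c_5)$ small enough for Step 4. Subtracting \eqref{eq:comp} from \eqref{eq:learner} gives
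\[
\E[\Reg(M_{1:n})]\ge Ps\Big(\frac{c_4\omega_0}2-c_5N^{-1/2}-\frac{c_3}N-c_3\bar UN(s-1)^k\Big).
\]
This proves (b) for large $N_0$ and small $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Write $\tau=\tau_k$, $\bar U=(1+\delta)U$ and $\cR=\cR_n(C,U,\delta)$. For an integer $N$ choose
\[
s=1+\big\lfloor(c_0/(\bar UN))^{1/k}\big\rfloor\ \asymp_\delta\ 1+\tau N^{-1/k}.
\]
Then $\bar UN(s-1)^k\le c_0\le\bar UNs^k$. So the comparator of Lemma~\ref{lem:hard} has inputs at most $c_1c_0^{-1}N^{1/2-k}\bar U$. This is at most $U$ for all $N\ge N_1$, where $N_1\ge N_0$ depends only on $\delta$ and the constants. For such $N$ every pair in the lemma is admissible.

Suppose that $N\ge N_1$ and $Ns<n$. Take
\[
P=\min\big\{1+\lfloor C\sqrt N\rfloor,\ \lfloor(n-1)/(Ns)\rfloor\big\}\ge1.
\]
Then $PNs<n$ and $\TV(M_{1:n})\le C$. A supremum is at least an average, so Lemma~\ref{lem:hard} gives
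\begin{equation}\label{eq:master}
\cR\gtrsim\min\big\{s(1+C\sqrt N),\ n/N\big\}.
\end{equation}
For $N=N_1$ we have $s\asymp_\delta\tau$, and $N_1s<n$ once $n_\delta$ is large. Since $\tau\le n$ and $C\tau\le n$, we obtain
\begin{equation}\label{eq:first}
\cR\gtrsim_\delta\tau+C\tau.
\end{equation}
If instead $N\ge N_1$ and $Ns\ge n$, then $n/N\le s\lesssim_\delta\tau$, so \eqref{eq:first} gives $\cR\gtrsim_\delta n/N$. Together with \eqref{eq:master}, this shows that
\[
\cR\gtrsim_\delta\min\big\{C\sqrt N+C\tau N^{1/2-1/k},\ n/N\big\}
\]
for every integer $N\ge N_1$. Replacing $N$ by $\max\{N_1,\lceil N\rceil\}$ extends the bound to all real $N\ge1$.

For $C>0$, the choices $N=(n/C)^{2/3}$ and $N=(n/(C\tau))^{2k/(3k-2)}$ are both at least one. They give, respectively,
\[
\cR\gtrsim_\delta n^{1/3}C^{2/3}\qquad\text{and}\qquad\cR\gtrsim_\delta n\,(C\tau/n)^{2k/(3k-2)}.
\]
With \eqref{eq:first}, these cover every term of $\Psi_k(C)$. Finally, $\ker(I-A)$ is a line, so $A$ has exactly one critical block, of size $k$. Hence $\Psi_A=\Psi_k$, and Corollary~\ref{cor:ub} with headroom $\min\{\delta,1\}$ gives the matching upper bound.
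\end{proof}

\subsection{Proof of Proposition~\ref{prop:need}}
In case (b) put $T=n$. Draw a uniform sign $\sigma$ and let
\[
w_1=\frac{UB}{2\|A\|},\qquad w_2=-Aw_1-\sigma UB,\qquad w_t=-\sigma UB\quad(3\le t\le T),\qquad w_t=0\quad(t>T).
\]
These vectors have norm at most one. The comparator plays $u_t^*=\sigma U$ for $2\le t\le T$ and zero otherwise. Then $x_2^*=w_1$ and $x_t^*=0$ for $t\ge3$, so its total cost is $O(U^2T)$. For $2\le t\le T$ we have $\|w_{t-1}\|\gtrsim U$, so these inputs are produced by matrices $M_t^{[1]}$ of bounded norm. The matrices can be taken constant on $4\le t\le T$ and zero for $t>T$. The pair is thus admissible and has bounded total variation.

Let $d_t=\sigma(x_t-x_t^*)$, and let $\eta_t=d_t[k-1]$ be its last coordinate. Then $\eta_3=\sigma(\lambda u_1+u_2)-U$. The inputs $u_1,u_2$ are independent of $\sigma$, so $\eta_3\le-U$ with probability at least $1/2$. We work on this event. The learner's limit gives
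\[
\eta_{t+1}\le\lambda\eta_t+\delta U\qquad(3\le t<T).
\]

In case (b), iterating gives $\eta_n\le-U\lambda^{n-3}\big(1-\delta/(\lambda-1)\big)$. The loss of round $n$ alone proves the claim.

In case (a), we get $\eta_t\le-U/2$ for $3\le t\le T$. Also $\|d_3\|\lesssim U$. Propagating along the chain,
\[
d_t[0]=\sum_{j=0}^{k-2}\binom{t-3}jd_3[j]+\sum_{r=3}^{t-1}\binom{t-1-r}{k-2}\eta_r
\le O(Ut^{k-2})-\frac U2\binom{t-3}{k-1}.
\]
For large $T$ this gives $\|x_t\|\gtrsim UT^{k-1}$ for all $t\in[T/2,T]$. The learner's expected cost is therefore $\Omega(U^2T^{2k-1})$. Since $k\ge2$, this dominates the comparator's cost. \qed

\end{document}
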